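\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fo}{\mathring{F}}
\newcommand{\cF}{\mathring{\mathcal{F}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Expressiveness of Neural CDEs: A Short Proof via Arc Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Neural CDE turns an input path and an initial state into a hidden trajectory.
The Expressiveness Theorem behind the DeNOTS model of Kuleshov et al.\ identifies Lipschitz bounds on the vector field with explicit Lipschitz bounds on this mapping.
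We prove the theorem, with the same constants, by one chain of inequalities and one limit.
The chain estimates the arc length of the difference of two trajectories, and the limit is the definition of the derivative at time zero.
The proof is valid in any norm.
The same chain yields the stability, error and memory theorems for negative feedback.
We also compute the accompanying spline interpolation error without contour integration.
Two constants in these secondary results turn out to need correction, and we give their sharp values.
\end{abstract}

\section{Introduction}

Neural Controlled Differential Equations (CDEs)~\cite{kidger} read an irregular time series by letting an interpolant of the data drive an Ordinary Differential Equation (ODE).
In the DeNOTS model, Kuleshov et al.~\cite{denots} lengthen the integration interval to gain expressiveness, and add Negative Feedback (NF) to keep the trajectory under control.
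The case for a longer interval rests on their Expressiveness Theorem~\cite[Theorem~3.1]{denots}, our main subject.
It says that a vector field obeys given Lipschitz bounds \emph{if and only if} its solution mapping obeys certain bounds that grow exponentially with time.

The only earlier proof of this equivalence that we know is the original one, which has three parts.
The first differentiates the norm of the difference of two start-corrected trajectories, splits off the initial states, and solves the resulting differential inequality.
The other two establish the converse, once for the input and once for the state.
Each of them squares a Lipschitz inequality, differentiates it in time, divides by time and passes to a limit.
These steps also need further justification: a norm need not be differentiable where it vanishes, and differentiation does not in general preserve inequalities.

All of this can be avoided.
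For the forward direction, we follow the \emph{length} of the difference curve.
Length is always differentiable, and it controls both quantities of interest: the distance between the states, which enters the hypothesis, and the distance between the start-corrected states, which enters the conclusion.
For the converse, we note that a start-corrected state divided by $t$ is already a difference quotient.
Table~\ref{tab:compare} compares the two proofs.

The contributions of this note are the following:
\begin{itemize}
\item A proof of the full Expressiveness Theorem from the fundamental theorem of calculus, the triangle inequality and one use of Cauchy--Schwarz (Appendix~\ref{ap:time}). It depends on nothing else in this note.
\item Short derivations of the three NF theorems of~\cite{denots} from the same estimate. The error theorem has a misplaced factor, which we correct.
\item An elementary evaluation of the spline interpolation error. The upper bound of~\cite{denots} is true, but the exact constant is smaller.
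\end{itemize}

Section~\ref{sec:method} fixes the setting, and Sections~\ref{sec:time} and~\ref{sec:nf} state the results, numbered as in~\cite{denots}.
Section~\ref{sec:conc} concludes.
Earlier work, including the classical origin of our tools, is discussed in Appendix~\ref{ap:related}, and the proofs are in Appendix~\ref{ap:theory}.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Step & Original proof~\cite{denots} & This note\\
\midrule
Differentiating the norm of a curve & Yes & No\\
Splitting the initial states off the vector field bound & Yes & No\\
Squaring and differentiating an inequality & Twice & No\\
Separate converses for input and state & Yes & No\\
Inner product on the state space & Yes & No\\
\bottomrule
\end{tabular}
\caption{What the two proofs of Theorem~\ref{th:main} use.}
\label{tab:compare}
\end{table}

\section{Method}
\label{sec:method}

\paragraph{Neural CDEs.}
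Given a vector field $g:\RR^u\times\RR^v\to\RR^v$, a continuous input $x(\cdot)$ and an initial state $q\in\RR^v$, consider
\begin{equation}\label{eq:cde}
h'(t)=g(x(t),h(t)),\qquad h(0)=q.
\end{equation}
Time runs over $[0,T]$ with $T>0$, or over $[0,\infty)$, and derivatives at endpoints are one-sided.
At time $t$, two inputs are compared by
\[
\rho_t(x_1,x_2)=\Big(\int_0^t\norm{x_1(s)-x_2(s)}^2\,ds\Big)^{1/2},
\]
which is the distance used in the original proof.
The norms on $\RR^u$ and $\RR^v$ are Euclidean in~\cite{denots}.
Here they are arbitrary, except in Section~\ref{sec:interp}.

\paragraph{The arc length approach.}
If $d=h_1-h_2$ is the difference of two trajectories, we add its length to the initial gap:
\[
r(t)=\norm{d(0)}+\int_0^t\norm{d'(s)}\,ds.
\]
A chord is no longer than its arc, so $\norm{d(t)-d(0)}\le r(t)-r(0)$ and $\norm{d(t)}\le r(t)$.
Moreover, $r'=\norm{d'}$ is exactly the quantity that a Lipschitz condition on $g$ bounds.

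\section{Time Scaling}
\label{sec:time}

We recall the classes introduced in~\cite{denots}.

\paragraph{Start-corrected mappings.}
Suppose that $F_g(x,q;\cdot)$ solves~\eqref{eq:cde} for every input $x$ and every initial state $q$.
Put $\Fo_g(x,q;t)=F_g(x,q;t)-q$, and let $\cF$ be the class of all mappings obtained in this way.
No regularity of $g$ is assumed.

\paragraph{Lipschitz constraints.}
The class $\cF_g(M_x,M_h)$ consists of those $\Fo_g\in\cF$ for which
\begin{equation}\tag{G}\label{eq:G}
\norm{g(p_1,q_1)-g(p_2,q_2)}\le M_x\norm{p_1-p_2}+M_h\norm{q_1-q_2}
\end{equation}
for all $p_1,p_2,q_1,q_2$.
The class $\cF_F(L_x(\cdot),L_h(\cdot))$ consists of those for which
\begin{equation}\tag{F}\label{eq:F}
\norm{\Fo_g(x_1,q_1;t)-\Fo_g(x_2,q_2;t)}\le L_x(t)\,\rho_t(x_1,x_2)+L_h(t)\norm{q_1-q_2}
\end{equation}
for all $x_1,x_2,q_1,q_2,t$.
By the triangle inequality, each of these conditions is equivalent to the two Lipschitz bounds in the separate arguments.

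\begin{theorem}[Expressiveness]\label{th:main}
Let $M_x,M_h\ge0$ and
\begin{equation}\label{eq:L}
L_x(t)=M_x\sqrt{\frac{e^{2M_ht}-1}{2M_h}},\qquad L_h(t)=e^{M_ht}-1,
\end{equation}
where $L_x(t)=M_x\sqrt t$ if $M_h=0$.
Then $\cF_g(M_x,M_h)=\cF_F(L_x(\cdot),L_h(\cdot))$.
\end{theorem}

The constants are those of the scalar linear field $g(p,q)=M_xp+M_hq$, for which
\[
\Fo_g(x,q;t)=L_h(t)\,q+\int_0^t M_xe^{M_h(t-s)}x(s)\,ds.
\]
The kernel of this integral has $L^2[0,t]$ norm $L_x(t)$, so neither constant can be lowered.
The proof shows that $r$ grows no faster than the solution of this scalar equation.

\section{Negative Feedback}
\label{sec:nf}

The remaining results of~\cite{denots} concern the model
\begin{equation}\label{eq:nf}
h'(t)=a f(x(t),h(t))-b\,h(t).
\end{equation}
In this section $L_x$ and $L_h$ are numbers, unrelated to the functions~\eqref{eq:L}.

\begin{assumption}\label{as:f}
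The function $f$ is $L_x$-Lipschitz in its first argument and $L_h$-Lipschitz in its second, and $f(0,0)=0$.
\end{assumption}

\begin{assumption}\label{as:c}
We have $a,b,L_h\in(0,1)$ and $c:=b-aL_h>0$.
\end{assumption}

Both assumptions are in force throughout the section.
Multiplication by $e^{bt}$ removes the feedback term from~\eqref{eq:nf}, after which the arc length estimate applies.

\subsection{Stability}

\begin{definition}[\cite{sontag}]
A system is \emph{input-to-state stable} if all its solutions satisfy $\norm{h(t)}\le\beta(\norm{h(0)},t)+\gamma(\norm{x}_\infty)$.
Here $\beta$ and $\gamma$ are continuous, $\gamma$ and each $\beta(\cdot,t)$ are increasing and vanish at $0$, and $\beta(s,\cdot)$ decreases strictly to $0$ for every $s>0$.
\end{definition}

\begin{theorem}\label{th:iss}
The system~\eqref{eq:nf} is input-to-state stable. Explicitly,
\[
\norm{h(t)}\le e^{-ct}\norm{h(0)}+\frac{aL_x}{c}\norm{x}_\infty.
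\]
\end{theorem}

\subsection{Error Bounds}

Let $h^*$ solve~\eqref{eq:nf}.
Numerical error is modelled by a jointly measurable random process $\xi$ and an absolutely continuous solution of
\begin{equation}\label{eq:pert}
h'=af(x,h)-bh+\kappa\,\xi,\qquad h(0)=h^*(0),
\end{equation}
where $\kappa>0$ fixes the normalisation of $\xi$.

\begin{theorem}[Error Bounds]\label{th:err}
If $\EE\norm{\xi(t)}^2\le\xi_{\rm PW}^2$ for all $t\in[0,T]$, then
\[
\EE\norm{h(T)-h^*(T)}^2\le\Big(\frac{\kappa}{c}\Big)^2\xi_{\rm PW}^2.
\]
If $\frac1T\int_0^T\EE\norm{\xi(t)}^2dt\le\xi_{\rm INT}^2$, then
\[
\frac1T\int_0^T\EE\norm{h(t)-h^*(t)}^2dt\le\Big(\frac{\kappa}{c}\Big)^2\xi_{\rm INT}^2.
\]
\end{theorem}

In~\cite{denots} the equation is printed with $\kappa=1$ and the bounds with $\kappa=a$.
That combination is false (Example~\ref{ex:tight}).
The printed bounds hold when $\xi$ is read as an error in $f$, that is, when $\kappa=a$ in the equation too.
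This is the case needed for interpolation.

\subsubsection{Interpolation error}
\label{sec:interp}

Let $x$ be a centred stationary Gaussian process with $u$ independent components, each with covariance
\[
K(t)=\int_\RR e^{2\pi i\omega t}P_\theta(\omega)\,d\omega,\qquad P_\theta(\omega)=\frac{Q}{\omega^4+\theta^4},\qquad Q,\theta>0.
\]
Let $\hat x$ be its conditional mean given the values on a grid $(t_k)_{k\in\ZZ}$ with steps in $[\delta_{\min},\delta_{\max}]\subset(0,\infty)$.
The limit $\theta\to0$ corresponds to cubic spline interpolation~\cite{golubev}.
Write
\[
\sigma_k^2(\theta)=\int_{t_k}^{t_{k+1}}\EE\norm{\hat x(t)-x(t)}_2^2\,dt.
\]
We keep the hypothesis of~\cite{denots} that widening the steps increases this error.
Precisely, $\sigma_k^2(\theta)$ is assumed to lie between its values for the uniform grids with steps $\delta_{\min}$ and $\delta_{\max}$.
For a uniform grid this is no restriction.

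\begin{lemma}\label{lem:spline}
With $C=\pi^4\big(\frac{4\sqrt3}{63}-\frac{2}{105}\big)$, we have
\[
C\,uQ\,\delta_{\min}^4\le\lim_{\theta\to0}\sigma_k^2(\theta)=\sup_{\theta>0}\sigma_k^2(\theta)\le C\,uQ\,\delta_{\max}^4.
\]
\end{lemma}

The constant given in~\cite{denots} is $4\sqrt3\,\pi^4/63\approx10.71$, whereas $C\approx8.86$.
Thus the upper bound stated there follows from ours, while the lower bound stated there fails on uniform grids.

\begin{corollary}\label{cor:spline}
Let $t_1=0$ and $t_n=T$.
Let $h$ and $h^*$ solve~\eqref{eq:nf} from the same initial state, with inputs $\hat x$ and $x$ respectively.
Then, uniformly in $\theta>0$,
\[
\frac1n\int_0^T\EE\norm{h(t)-h^*(t)}_2^2\,dt\le\Big(\frac{aL_x}{c}\Big)^2C\,uQ\,\delta_{\max}^4.
\]
\end{corollary}

\subsection{Long-term memory}

Fix the input, a time $t$ and a coordinate $i$.
Suppose that the sensitivity $\chi(\tau)=\partial h(t+\tau)/\partial h_i(t)$ exists for $\tau\ge0$, as it does when $f$ is $C^1$.

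\begin{theorem}\label{th:mem}
Wherever $\norm{\chi(\tau)}$ is differentiable, $\frac{d}{d\tau}\norm{\chi(\tau)}\le-c\norm{\chi(\tau)}<0$.
\end{theorem}

\section{Conclusions}
\label{sec:conc}

Condition~\eqref{eq:F} is condition~\eqref{eq:G} integrated along a pair of trajectories, and~\eqref{eq:G} is the first-order part of~\eqref{eq:F} at $t=0$.
With arc length as the unknown, each passage takes one computation, and the NF theorems follow by an exponential change of variable.

\paragraph{Limitations.}
Our tools are classical, and for Theorem~\ref{th:main} we claim only a simpler argument.
As in~\cite{denots}, the NF results treat constant scalar $a,b$, and the spline bounds on irregular grids rest on a monotonicity hypothesis.

\appendix

\section{Related works}
\label{ap:related}

\paragraph{Lipschitz bounds for flows.}
Theorem~\ref{th:main} is due to Kuleshov et al.~\cite{denots}, and our proof retains their exponential weight and their final Cauchy--Schwarz step.
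Exponential estimates for the distance between solutions are associated with Gronwall~\cite{gronwall}; see~\cite[Section~I.10]{hairer} for a textbook account and~\cite{boutaib} for applications to flows.
Replacing a function by a differentiable integral majorant is the device of the usual proof of Bellman's inequality~\cite{bellman}, and our $r$ is a majorant of this kind.
Its advantage here is that its increment bounds the start-corrected difference directly.
The standard estimate bounds $\norm{d(t)}$, and one would have to insert it into the equation and integrate a second time to reach $\norm{d(t)-d(0)}$.
The later work~\cite{ufo} proves a related bound, in one direction, for CDEs on sliding windows.

\paragraph{Stability.}
Contraction theory relates one-sided Lipschitz conditions to exponential bounds on the flow.
Recovering a condition on the field from small times, as in our converse, is a standard idea there.
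Davydov et al.~\cite{davydov} develop this theory for arbitrary norms, using weak pairings and Dini derivatives.
Input-to-state stability and finite gains are known for contracting systems in general~\cite[Theorem~37]{davydov}, \cite[Theorem~2.6]{tsukamoto}.
Lemma~\ref{lem:nf} below is an estimate of that known type, which we prove directly for~\eqref{eq:nf}.

\paragraph{Gaussian process interpolation errors.}
Golubev and Krymova~\cite{golubev} obtained splines as limits of optimal interpolants of stationary processes.
The spectral error formula~\eqref{eq:alias} is known from this line of work~\cite[Theorem~1]{zaytsev}, and we rederive it for completeness.
The lattice sums used to evaluate it are classical in the theory of cardinal splines~\cite{schoenberg}.

\section{Theory}
\label{ap:theory}

\subsection{Time scaling}
\label{ap:time}

\begin{theorem*}[\ref{th:main}]
For $L_x(\cdot),L_h(\cdot)$ given by~\eqref{eq:L} and any $\Fo_g\in\cF$, conditions~\eqref{eq:G} and~\eqref{eq:F} are equivalent.
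\end{theorem*}

\begin{proof}
Put $d(t)=F_g(x_1,q_1;t)-F_g(x_2,q_2;t)$.
The left side of~\eqref{eq:F} is $\norm{d(t)-d(0)}$.

\medskip\noindent\textbf{Subset relation.}
Assume~\eqref{eq:G}. Then $d$ is $C^1$, and $\norm{d'}\le M_h\norm d+w$ with $w=M_x\norm{x_1-x_2}$.
Let $r(t)=\norm{d(0)}+\int_0^t\norm{d'}$.
Since $r'=\norm{d'}$ and $\norm d\le r$, we have $r'-M_hr\le w$. Hence
\begin{align}
\norm{d(t)-d(0)}\le r(t)-r(0)
&=(e^{M_ht}-1)\,r(0)+\int_0^te^{M_h(t-s)}\big(r'(s)-M_hr(s)\big)\,ds\notag\\
&\le(e^{M_ht}-1)\norm{d(0)}+\int_0^te^{M_h(t-s)}w(s)\,ds\label{eq:chain}\\
&\le L_h(t)\norm{q_1-q_2}+L_x(t)\,\rho_t(x_1,x_2).\notag
\end{align}
The equality holds because its integrand is the $s$-derivative of $e^{M_h(t-s)}r(s)$.
The last step is Cauchy--Schwarz, as $\int_0^tM_x^2e^{2M_h(t-s)}ds=L_x(t)^2$.

\medskip\noindent\textbf{Superset relation.}
Assume~\eqref{eq:F} and take constant inputs $x_j\equiv p_j$, so that $\rho_t=\sqrt t\,\norm{p_1-p_2}$.
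Dividing by $t$ gives
\[
\Big\lVert\frac{d(t)-d(0)}{t}\Big\rVert\le\frac{L_x(t)}{\sqrt t}\norm{p_1-p_2}+\frac{L_h(t)}{t}\norm{q_1-q_2}.
\]
As $t\downarrow0$, the three fractions tend to $d'(0)=g(p_1,q_1)-g(p_2,q_2)$, to $M_x$ and to $M_h$.
This is~\eqref{eq:G}.
\end{proof}

\subsection{Negative Feedback Model}

Up to line~\eqref{eq:chain}, the proof used only the bound on $\norm{d'}$ and the fundamental theorem of calculus.
So for any absolutely continuous curve $d$, constant $m\ge0$ and integrable $w$,
\begin{equation}\label{eq:basic}
\norm{d'}\le m\norm d+w\ \text{ a.e.}\quad\Longrightarrow\quad
\norm{d(t)}\le e^{mt}\norm{d(0)}+\int_0^te^{m(t-s)}w(s)\,ds.
\end{equation}

\begin{lemma}\label{lem:nf}
If $d$ is absolutely continuous, $w$ is integrable and $\norm{d'+bd}\le aL_h\norm d+w$ a.e., then
\[
\norm{d(t)}\le e^{-ct}\norm{d(0)}+\int_0^te^{-c(t-s)}w(s)\,ds.
\]
\end{lemma}

\begin{proof}
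The curve $D(t)=e^{bt}d(t)$ satisfies $\norm{D'}\le aL_h\norm D+e^{bt}w$.
Apply~\eqref{eq:basic} to $D$ and multiply by $e^{-bt}$.
\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Theorem~\ref{th:iss}]
Since $f(0,0)=0$, we have $\norm{h'+bh}\le aL_h\norm h+aL_x\norm x_\infty$.
Apply Lemma~\ref{lem:nf} with $d=h$, and use $\int_0^te^{-c(t-s)}ds\le1/c$.
\end{proof}

\subsection{Error Bounds}

\begin{proof}[Proof of Theorem~\ref{th:err}]
Under either hypothesis, $\xi$ is almost surely integrable on $[0,T]$.
Lemma~\ref{lem:nf} applies to $d=h-h^*$ with $d(0)=0$ and $w=\kappa\norm\xi$.
By Cauchy--Schwarz,
\[
\norm{d(t)}^2\le\kappa^2\Big(\int_0^te^{-c(t-s)}\norm{\xi(s)}\,ds\Big)^2\le\frac{\kappa^2}{c}\int_0^te^{-c(t-s)}\norm{\xi(s)}^2ds.
\]
Take expectations. Setting $t=T$ gives the pointwise bound.
For the interval bound, integrate over $t\in[0,T]$, exchange the integrals, and use $\int_s^Te^{-c(t-s)}dt\le1/c$.
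\end{proof}

\subsubsection{Bound Tightness}

\begin{example}\label{ex:tight}
Take $u=v=1$, $f(p,q)=L_hq$ and $\xi\equiv1$.
Then $h(t)-h^*(t)=\kappa(1-e^{-ct})/c$, so both left sides in Theorem~\ref{th:err} tend to $(\kappa/c)^2$ as $T\to\infty$.
The constant is therefore sharp.
In particular, for $\kappa=1$ it cannot be replaced by $(a/c)^2$.
\end{example}

\subsection{GP Interpolation Error}

\begin{proof}[Proof of Lemma~\ref{lem:spline}]
For each component, $x_j(t)\mapsto e^{2\pi i\omega t}$ extends to an isometry into $L^2(P_\theta\,d\omega)$, and Gaussian conditioning is orthogonal projection.
Therefore
\[
\EE\norm{\hat x(t)-x(t)}_2^2=u\inf_\varphi\int_\RR|e^{2\pi i\omega t}-\varphi(\omega)|^2P_\theta(\omega)\,d\omega,
\]
where $\varphi$ runs over finite linear combinations of the $e^{2\pi i\omega t_k}$.
This increases as $\theta$ decreases, so the limit of $\sigma_k^2(\theta)$ exists and equals the supremum.
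By the monotonicity hypothesis, it remains to show that the limit is $CuQ\delta^4$ on the grid $t_k=k\delta$.

\medskip\noindent\textbf{Reduction to one period.}
Put $J=[-\frac1{2\delta},\frac1{2\delta}]$, $A_l(\omega)=P_\theta(\omega+l/\delta)$ and $S=\sum_{l\in\ZZ}A_l$.
The function $S$ is continuous and positive, so the closure of the admissible $\varphi$ consists of all $1/\delta$-periodic functions that are square integrable on $J$.
We must minimise
\[
\int_J\sum_lA_l(\omega)\,|e^{2\pi i(\omega+l/\delta)t}-\varphi(\omega)|^2\,d\omega.
\]
For each $\omega$, the best $\varphi(\omega)$ is the mean of the exponentials with weights $A_l/S$.
The integrand then equals $S-|\sum_lA_le^{2\pi ilt/\delta}|^2/S$.
Integrating in $t$ over one step, Parseval's identity gives
\begin{equation}\label{eq:alias}
\sigma_k^2(\theta)=u\delta\int_J\Big(S-\frac{\sum_lA_l^2}{S}\Big)\,d\omega.
\end{equation}
This integrand is nonnegative and at most
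\[
S-A_0^2/S\le2(S-A_0)\le2Q\delta^4\sum_{l\ne0}\big(|l|-\tfrac12\big)^{-4}.
\]
Let $z=\pi\delta\omega$ and $s_p(z)=\sum_{l\in\ZZ}(z+\pi l)^{-p}$.
By dominated convergence,
\begin{equation}\label{eq:mean}
\lim_{\theta\to0}\sigma_k^2(\theta)=uQ\delta^4\pi^4\cdot\frac1\pi\int_{-\pi/2}^{\pi/2}\Big(s_4-\frac{s_8}{s_4}\Big)\,dz.
\end{equation}

\medskip\noindent\textbf{Evaluation.}
Euler's partial fraction expansion states that $s_2=y$, where $y=1/\sin^2z$.
Differentiation gives $s_p''=p(p+1)s_{p+2}$ and $(y^j)''=2j(2j+1)y^{j+1}-4j^2y^j$.
Thus
\[
s_4=y^2-\tfrac23y,\qquad s_6=y^3-y^2+\tfrac2{15}y,\qquad s_8=y^4-\tfrac43y^3+\tfrac25y^2-\tfrac4{315}y.
\]
Hence $s_4^2-s_8=(14y^2+4y)/315$, and
\[
s_4-\frac{s_8}{s_4}=\frac{14y+4}{105\,(3y-2)}=\frac{4}{21\,(3-2\sin^2z)}-\frac2{105}.
\]
The substitution $\eta=\tan z$ gives
\[
\int_{-\pi/2}^{\pi/2}\frac{dz}{3-2\sin^2z}=\int_\RR\frac{d\eta}{3+\eta^2}=\frac{\pi}{\sqrt3}.
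\]
So the average in~\eqref{eq:mean} is $\frac{4\sqrt3}{63}-\frac2{105}$, as required.
\end{proof}

The contour computation in~\cite{denots} finds only the first of these two terms.
It discards the integral over a large semicircle, although the integrand contains the factor $\sin^4z/(2+\cos2z)$, which grows exponentially with $\operatorname{Im}z$.

\begin{proof}[Proof of Corollary~\ref{cor:spline}]
The trajectory $h$ solves~\eqref{eq:pert} with $\kappa=a$ and $\xi=f(\hat x,h)-f(x,h)$, and $\norm\xi_2\le L_x\norm{\hat x-x}_2$.
Summing Lemma~\ref{lem:spline} over the $n-1$ steps gives $\int_0^T\EE\norm\xi_2^2\,dt\le nL_x^2\,CuQ\delta_{\max}^4$.
Now apply the interval bound of Theorem~\ref{th:err}, whose proof is pathwise and so allows a random input.
\end{proof}

\subsection{Long-term Memory}

\begin{proof}[Proof of Theorem~\ref{th:mem}]
Shift the state at time $t$ by $\varepsilon e_i$, where $e_i$ is the $i$-th basis vector.
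Let $d(\tau)$ be the resulting change in $h(t+\tau)$, so that $d(0)=\varepsilon e_i$ and $\norm{d'+bd}\le aL_h\norm d$.
Apply Lemma~\ref{lem:nf} starting from time $\tau$, and apply~\eqref{eq:basic} with $m=b+aL_h$ to the reversed curve $d(\tau-\cdot)$, in both cases with $w=0$.
Dividing by $|\varepsilon|$ and letting $\varepsilon\to0$, we obtain, for $s\ge0$,
\[
\norm{\chi(\tau+s)}\le e^{-cs}\norm{\chi(\tau)},\qquad \norm{e_i}\le e^{(b+aL_h)\tau}\norm{\chi(\tau)}.
\]
The first inequality says that $e^{c\tau}\norm{\chi(\tau)}$ is nonincreasing, so $\frac d{d\tau}\norm\chi\le-c\norm\chi$.
The second shows that $\chi(\tau)\ne0$.
\end{proof}

\end{document}
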